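# Uldp-Theta: Across-Silo User-Level Differential Privacy under Erroneous Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level differential privacy (ULDP) in cross-silo federated learning protects all records of a person, wherever they are stored. The weighting method of Kato et al. achieves it with good utility, provided that the silos know which of their accounts belong to the same person. Real matchers miss true links and create false ones, and a single falsely matched account can make the sensitivity unbounded. In this study, we determine what these errors cost.

For every tolerance $\ell$, we construct an aggregator that returns the exact weighted update of every connected component of the match graph whose Lovász number $\vartheta$ is at most $\ell$. On every graph, deleting any set $K$ of accounts moves its output by at most $(\ell+1)C\vartheta(K)$, where $C$ is the clipping bound. This holds for any number of silos, records, model parameters and false matches, and is achieved within a factor $1+\gamma$ in polynomial time. The resulting noise is optimal among all mechanisms, including its leading constant at small privacy loss.

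We also find a computational gap. Protecting users whose links across $m$ silos are missed at random costs a factor $\Theta(\log m)$ in unlimited time, but $m^{1/2-o(1)}$ in polynomial time under the planted clique conjecture.

## 1 Introduction

Cross-silo federated learning (FL) lets institutions such as hospitals or banks train a joint model. One person may be a customer of several of them, so the appropriate unit of differential privacy (DP) is the person. Kato et al. [1] introduced this setting and the algorithm ULDP-AVG-w. Each silo computes a clipped update for each of its users and weights it by the share of that user's records which it holds. A user's weights sum to one, so the sensitivity equals the clipping bound $C$.

These weights require common user IDs, and [1] assumes that record linkage has supplied them. Linkage, however, is itself a computation on private data. It compares names, addresses and dates, and it errs in both directions. A missed link may let one person be counted several times. A false match lets one person change the weights of other people. This leads to our question: *How much noise does ULDP require when the record linkage can be wrong?*

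A baseline solution is to treat each connected component of the match graph as a user. Its sensitivity is unbounded, because one account can merge arbitrarily many components. Another is to forgo linkage and use uniform weights. This shrinks the update of a person with a single account by the number of silos, which is the loss that ULDP-AVG-w was designed to avoid.

In this study, we show that the answer is governed by the Lovász number $\vartheta$ of the graph on a person's *own* accounts. It equals 1 if none of their links is missed, however many accounts they have. It is at most $r$ if they appear under $r$ aliases, each matched internally. Matches to other people do not enter the privacy bound.

Our contributions are the following.

- We design ULDP-THETA, a polynomial-time aggregator that is exact on every component with $\vartheta\le\ell$ and has sensitivity $(\ell+1)C\vartheta(K)$ to every set $K$, up to a factor $1+\gamma$ (Theorem 2). Its core is a flow program whose congestion is controlled by a theta body.
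- We derive privacy and convergence guarantees with respect to the true, unknown identities (Theorems 3 and 4).
- We prove that protecting users with $\vartheta\le r$ multiplies the optimal noise by $(\ell+1)r$, with a sharp constant (Theorem 5). False matches alone cost a factor 2. Tolerating $r$ aliases in both privacy and accuracy costs $r(r+1)$.
- We show that exhaustive search can replace $\vartheta$ by the independence number (Theorem 1), and that efficient mechanisms cannot do so unless planted cliques are easy to detect (Theorem 6).

## 2 Background & Preliminaries

### 2.1 Cross-silo FL with user-level weights

Let $S$ be the set of silos and $U$ the set of users. An *account* is the set of records of one user in one silo. Let $V$ be the set of accounts and $V_u$ the accounts of user $u$. Account $i$ has $n_i\ge1$ records. In each round it produces an update $g_i\in\mathbb R^d$ from those records alone, clipped so that $\|g_i\|_2\le C$.

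For nonempty $Q\subseteq V$, write
$$\bar g(Q)=\frac{\sum_{i\in Q}n_ig_i}{\sum_{i\in Q}n_i},$$
and use the same notation for scalars and functions. Up to normalization, ULDP-AVG-w releases
$$\mathrm{Avg}=\sum_{u\in U}\bar g(V_u)$$
plus Gaussian noise of standard deviation $C\sigma$.

We measure privacy by the Rényi divergence $\mathrm D_\lambda$ of order $\lambda$ [2]. Neighboring inputs differ by adding or removing one user, and all divergence bounds apply in both directions.

### 2.2 The Lovász number

**Definition 1 (Theta body).** For a graph $H$, a vector $z$ belongs to $\mathrm{TH}(H)$ if there are a unit vector $Z_0$ and vectors $Z_i$, one for each vertex, with
$$\langle Z_0,Z_i\rangle=\|Z_i\|^2=z_i,\qquad Z_i\perp Z_j\ \text{ for every edge } ij.$$
We call these vectors a *witness* for $z$. For $y\ge0$, let $\|y\|_H=\max_{z\in\mathrm{TH}(H)}\langle y,z\rangle$. The Lovász number is $\vartheta(H)=\|\mathbf 1\|_H$.

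The function $\|\cdot\|_H$ is monotone and subadditive. We write $\alpha(H)$ for the independence number.

**Lemma 1 ([3, 4, 5]).**

1. $\mathrm{TH}(H)$ is convex, compact, and contains the indicator of every independent set. The number $\vartheta(H)$ lies between $\alpha(H)$ and the least number of cliques covering $H$.
2. Membership is preserved by restricting to an induced subgraph, and by extending from an induced subgraph with zeros. The theta body of a disjoint union is the product of the theta bodies.
3. For the complement graph, $\mathrm{TH}(\overline H)=\{y\ge0:\|y\|_H\le1\}$.
4. Membership in $\mathrm{TH}(H)$ and linear optimization over it can be solved to accuracy $\tau$ in time polynomial in the input size and $\log(1/\tau)$.

### 2.3 DP with data-dependent structure

Debenedetti et al. [6] showed that approximate deduplication can break DP training. Hu et al. [7] bounded the damage in terms of the size of the largest cluster. Work on records with several owners [8, 9] assumes that the owners are known.

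Our starting point is Lipschitz extension [10], as used for node-level DP [11, 12]. Kalemaj et al. [13] gave an efficient extension for the number of connected components, and Aden-Ali et al. [14] gave node-stable projections to bounded degree. On a match graph, these methods protect one account. Protecting a person through group privacy then costs a factor equal to their number of accounts. We replace that factor by $\vartheta$, and we compute weighted component means rather than a count.

Bobocea and Smith [15] apply scalar extensions to gradients through a Kashin representation. We use the same idea, with the classical fact that the Euclidean ball is a zonoid [16], and claim no novelty for this step.

The tensor products in our main proof follow Lovász [3] and resemble the vector relaxations of graph homomorphisms in [17]. Our variance bound uses the Chapman–Robbins inequality, applied to DP in [18]. Our planted clique reduction is related to the one for stable independent sets in [19]. We know of no earlier sensitivity bound for ULDP that is tight under linkage errors.

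## 3 Uldp-Theta Framework

### 3.1 Trust model and assumptions

A *matcher* decides, for each pair of accounts, whether they appear to have the same owner. Its decision depends only on that pair and on coins specific to the pair. The decisions form the *match graph* $G=(V,E)$. Deleting a set $K$ of accounts therefore leaves the induced subgraph $G-K$.

An *instance* is $D=(G,n,g)$, and $D-K$ is its restriction to $V\setminus K$. Algorithms see $D$ but not the sets $V_u$. We abbreviate $\vartheta(K)=\vartheta(G[K])$ and $\alpha(K)=\alpha(G[K])$. We write $i\simeq j$ if $i$ and $j$ are equal or adjacent.

As in [1], the parties are semi-honest and do not collude. Matching, aggregation and noise generation take place inside a secure computation, which is possible for any polynomial-time function [20]. Only the noisy models are revealed, and our privacy statements concern these models.

### 3.2 Privacy and accuracy definitions

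Let $\beta$ be either $\alpha$ or $\vartheta$, and let $r,\ell\ge1$.

**Definition 2 (Linkage-robust ULDP).** A mechanism $\mathcal M$ is $(r,\epsilon,\delta)$-ULDP for $\beta$ if $\mathcal M(D)$ and $\mathcal M(D-K)$ are $(\epsilon,\delta)$-indistinguishable for all $D$ and all $K$ with $\beta(K)\le r$.

Such a mechanism gives ordinary ULDP to every user with $\beta(V_u)\le r$, whatever the false matches are.

**Definition 3 (Faithfulness).** An aggregator $A$ is *$\ell$-faithful* for $\beta$ if:

- $A(D)$ is the sum of its values on the connected components of $G$;
- its value on every component $Q$ with $\beta(Q)\le\ell$ is $\bar g(Q)$.

Consider a user whose accounts are connected, have no false matches and satisfy $\beta(V_u)\le\ell$. A faithful aggregator treats this user exactly as ULDP-AVG-w does, even if the rest of the graph is full of errors.

### 3.3 Baseline methods: ULDP-UNIFORM/CLOSURE/SEARCH

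All proofs appear in the Appendix.

**ULDP-UNIFORM.** The uniform weights $1/|S|$ of [1] need no linkage. Rescaled so that a single-account user has weight one, they give the aggregate $\sum_i g_i$. Its sensitivity is $|S|C$, and it counts each person once per account.

**ULDP-CLOSURE.** Transitive closure gives $\mathrm{Cl}(D)=\sum_Q\bar g(Q)$, summed over components. Take $N$ isolated accounts with the same update of norm $C$, and add one account matched to all of them. The aggregate moves by at least $(N-1)C$. Discarding suspicious components does not help, since the aggregate then moves by $NC$. This is the hub-and-spokes pattern of [6].

**ULDP-SEARCH.** A stable baseline follows from Lipschitz extension. We first reduce the problem to scalars.

A *frame with loss $\kappa$* consists of a measure $\mu$, vectors $v(\omega)\in\mathbb R^d$, and coefficients $a(g,\omega)\in[-1,1]$ for each $g$ in the unit ball, such that
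$$g=\int a(g,\omega)v(\omega)\,d\mu,\qquad \Big\|\int h(\omega)v(\omega)\,d\mu\Big\|_2\le\kappa\|h\|_\infty\ \text{ for all bounded } h. \tag{1}$$

**Lemma 2 (Frames).** There is a frame with $\kappa=1$. For $\gamma,\delta_0\in(0,1)$, a data-independent random set of $O((d+\log(1/\delta_0))/\gamma^2)$ vectors is a frame with $\kappa=1+\gamma$ with probability at least $1-\delta_0$. Its coefficients are computable in polynomial time.

Let $F(D,c)$ be a function of the graph, the counts and a vector $c\in[0,1]^V$, continuous in $c$. We call it an *$(\ell,\beta)$-extension* if:

- **(E1)** it is additive over connected components;
- **(E2)** $F(D,c)=\bar c(V)$ when $G$ is connected and $\beta(V)\le\ell$;
- **(E3)** $-\ell\,\beta(K)\le F(D,c)-F(D-K,c)\le\beta(K)$ for every $K$.

With $a_i(\omega)=a(g_i/C,\omega)$, define
$$A_F(D)=C\int\Big[F\Big(D,\tfrac{\mathbf 1+a(\omega)}2\Big)-F\Big(D,\tfrac{\mathbf 1-a(\omega)}2\Big)\Big]v(\omega)\,d\mu. \tag{2}$$

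**Lemma 3 (Lifting).** If $F$ is an $(\ell,\beta)$-extension, then $A_F$ is $\ell$-faithful for $\beta$, and
$$\|A_F(D)-A_F(D-K)\|_2\le\kappa(\ell+1)C\,\beta(K)\quad\text{for all } D, K.$$

ULDP-SEARCH uses the McShane-type formula
$$F_\alpha(D,c)=\min_X\Big\{\alpha(X)+\sum_{Q\text{ component of }G-X}\bar c(Q)\Big\}, \tag{3}$$
where $X$ ranges over the sets for which every component of $G-X$ has $\alpha\le\ell$.

**Theorem 1.** $F_\alpha$ is an $(\ell,\alpha)$-extension.

The search in (3) is over exponentially many sets, and Theorem 6 will show that its guarantee is computationally out of reach. Relaxing it also takes care. The means are ratios, and a tiny fraction of one account with many records can dilute the means of all its neighbors.

### 3.4 Advanced method: ULDP-THETA

We obtain the ratios from flows. Each account $i$ chooses a weight $w_i$ and sends one unit of flow through the match graph. Account $j$ may absorb up to $w_in_j/n_i$ of this flow. Thus $i$ can lower its weight to $n_i/N$ only by reaching accounts that hold $N$ records in total. Flow that is not absorbed is penalized.

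Let $\phi_{ipq}\ge0$ be the flow of account $i$ along the edge $pq$, in the direction $p\to q$. The unabsorbed flow of $i$ is
$$y_i(w,\phi)=\sum_{j\in V}\Big(\mathbf 1[j=i]+\sum_p\phi_{ipj}-\sum_q\phi_{ijq}-\frac{w_in_j}{n_i}\Big)_+. \tag{4}$$

For stability, many mutually unmatched accounts must not be able to route their flows through one person. We do not know which sets are persons, so this must hold for all sets at once. A single theta body enforces it.

**Definition 4 (Conflict graph).** The vertices of $G^*$ are the triples $(i,p,q)$ with $i\in V$ and $(p,q)$ an ordered pair of adjacent accounts. Distinct triples $(i,p,q)$ and $(i',p',q')$ are adjacent in $G^*$ if $q\simeq q'$ and one of the following holds:

- **(C1)** $i\not\simeq i'$;
- **(C2)** $i=i'$, $p\ne q'$ and $p'\ne q$.

Rule (C1) makes unmatched accounts compete for capacity. Rule (C2) forbids one account's flow from entering the same clique twice, which a shortest path never does. We define
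$$F_\vartheta(D,c)=\min\Big\{\langle c,w\rangle+\|y(w,\phi)\|_G\ :\ w\in[0,1]^V,\ \ \phi\in\ell\cdot\mathrm{TH}(G^*)\Big\}. \tag{5}$$

**Theorem 2.** $F_\vartheta$ is an $(\ell,\vartheta)$-extension. Hence $A=A_{F_\vartheta}$ is $\ell$-faithful for $\vartheta$, and
$$\|A(D)-A(D-K)\|_2\le\kappa(\ell+1)C\,\vartheta(K)\quad\text{for all } D, K.$$
For $\kappa=1+\gamma$, the aggregator can be evaluated to error $\tau C$ in time polynomial in the input size, $1/\gamma$, $\log(1/\delta_0)$ and $\log(1/\tau)$. The degree of the polynomial does not depend on $\ell$.

> **Algorithm 1: ULDP-THETA**
>
> **Input:** tolerances $\ell,r$; clipping bound $C$; noise multiplier $\sigma$; rounds $T$; step size $\eta$; a frame with loss $\kappa$.
>
> Set $s=\kappa(\ell+1)rC\sigma$. For $t=0,\dots,T-1$:
>
> 1. Each silo computes from $x_t$ the clipped update $g_i$ of each of its accounts.
> 2. The parties securely evaluate $A(D)$ by (2) and (5).
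> 3. They release $x_{t+1}=x_t+\eta\big(A(D)+\mathcal N(0,s^2I)\big)$.

**Theorem 3.** For every $K$ and $\lambda>1$, the outputs of Algorithm 1 with and without $K$ have Rényi divergence at most $\frac{T\lambda}{2\sigma^2}\big(\vartheta(K)/r\big)^2$. In particular, for $0<\delta<1$ the algorithm is $(r,\epsilon,\delta)$-ULDP for $\vartheta$ with
$$\epsilon=\frac{T\lambda}{2\sigma^2}+\log\frac{\lambda-1}{\lambda}-\frac{\log\delta+\log\lambda}{\lambda-1}.$$

This is the same $\epsilon$ as for ULDP-AVG with correct IDs [1, Theorem 3]. For a user with $\vartheta(V_u)>r$, the guarantee weakens gradually.

**Remark 1.** Numerical evaluation adds at most $2\tau C$ to the sensitivity, which can be absorbed in $\gamma$. The random frame adds $\delta_0$ to $\delta$. We suppress both corrections.

**Comparison to baselines.** The table gives the sensitivity to a user with account set $K$, omitting $\kappa$.

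| Method | Sensitivity | Exact on | Time |
|---|---|---|---|
| ULDP-AVG-w, true IDs | $C$ | all users | polynomial |
| ULDP-UNIFORM, rescaled | $C\lvert K\rvert$ | single accounts | polynomial |
| ULDP-CLOSURE | unbounded | all components | polynomial |
| ULDP-SEARCH | $(\ell+1)C\alpha(K)$ | components with $\alpha\le\ell$ | exponential |
| ULDP-THETA | $(\ell+1)C\vartheta(K)$ | components with $\vartheta\le\ell$ | polynomial |

**Convergence analysis.** Let $b$ be the least number of users whose deletion leaves every remaining user as a component with $\vartheta\le\ell$. A hub that is falsely matched to a million otherwise well-linked people contributes only 1 to $b$.

**Theorem 4.** Suppose $\vartheta(V_u)\le r$ for all $u$. Then
$$\|A(D)-\mathrm{Avg}\|_2\le B:=\big(\kappa(\ell+1)r+1\big)Cb.$$
Suppose also that each account has a convex $C$-Lipschitz loss $f_i$, and let $f=\frac1{|U|}\sum_u\bar f(V_u)$. Run Algorithm 1 with $g_i=-\nabla f_i(x_t)$, projecting onto a closed convex set $\mathcal X$ of diameter $R$, with $\eta=R/\sqrt{T(4C^2|U|^2+ds^2)}$. The average iterate $\hat x$ satisfies
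$$\mathbb Ef(\hat x)-\min_{\mathcal X}f\le R\Big(\frac{2C}{\sqrt T}+\frac{s\sqrt d}{|U|\sqrt T}+\frac B{|U|}\Big).$$

As in [1], the value of $|U|$ in the step size is a public constant. For $\epsilon\le1$, take $\sigma=\Theta(\sqrt{T\log(1/\delta)}/\epsilon)$ and $T$ large. The excess risk is then
$$O\Big(\frac{\ell rCR}{|U|}\Big(\frac{\sqrt{d\log(1/\delta)}}{\epsilon}+b\Big)\Big).$$

## 4 Optimality and Computational Limits

In this section $\ell$ and $r$ are integers, and $|S|\ge\max(r,\ell+1)$. An *$\ell$-star instance* is one whose components are stars with at most $\ell$ leaves, including isolated accounts. Such components have $\alpha=\vartheta\le\ell$, so every $\ell$-faithful aggregator outputs $\mathrm{Cl}(D)$. Our lower bounds require accuracy only on these instances.

### 4.1 The noise is optimal

**Theorem 5.** Let $\mathcal M$ be any mechanism such that $\mathcal M(D)$ and $\mathcal M(D-K)$ have order-2 Rényi divergence at most $\rho$ whenever $K$ consists of $r$ pairwise unmatched accounts in distinct silos. Then
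$$\sup_{\ell\text{-star instances }D}\ \mathbb E\|\mathcal M(D)-\mathrm{Cl}(D)\|_2^2\ \ge\ \frac{d\,(\ell+1)^2r^2C^2}{e^\rho-1}.$$

One round of Algorithm 1 with $\kappa=1$ has $\rho=1/\sigma^2$ and squared error $d(\ell+1)^2r^2C^2/\rho$. The ratio of the lower bound to this error is $\rho/(e^\rho-1)\ge1-\rho/2$. At the value $\sigma=5$ used in [1], no mechanism lowers the worst-case squared error by more than 2%, even with bias and unlimited time.

### 4.2 The Lovász number is needed for efficiency

Let $m=|S|$ and $d=1$. Consider a user each of whose links is missed independently with probability $1/2$, so that their accounts induce a random graph $\mathbb G(m',1/2)$ with $m'\le m$.

Say that $\mathcal M$ *protects* a graph $H$ if $\mathcal M(D)$ and $\mathcal M(D-K)$ are $(1,0.01)$-indistinguishable whenever $G[K]\cong H$. Say that $\mathcal M$ *handles random misses with error $\mathcal E$* if:

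- for each $m'\le m$, it protects $H\sim\mathbb G(m',1/2)$ with probability at least $0.99$;
- on each $\ell$-star instance, it is within $\mathcal E$ of $\mathrm{Cl}(D)$ with probability at least $0.99$.

The *planted clique conjecture* [21] concerns distinguishing $\mathbb G(m,1/2)$ from the same graph with a clique planted on $\lceil m^{1/2-\zeta}\rceil$ random vertices. It states that for every fixed $\zeta>0$, no randomized polynomial-time test does so with both error probabilities at most $1/3$ for all large $m$.

**Theorem 6.** As $m\to\infty$, the least error with which random misses can be handled is $\Theta(\ell C\log m)$. ULDP-THETA achieves $O(\ell C\sqrt m)$ in polynomial time. Under the planted clique conjecture, no polynomial-time mechanism achieves $O(\ell Cm^{1/2-\zeta})$ for any fixed $\zeta>0$.

## 5 Conclusion

This study removed the assumption of correct record linkage from across-silo ULDP. Linkage errors multiply the optimal noise by $(\ell+1)r$, where $\ell$ and $r$ bound the Lovász numbers of the users to be served exactly and to be protected. One convex program attains this factor under arbitrary false matches.

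Our results are theoretical, and we report no experiments. Polynomial time does not make secure evaluation of (5) practical, and the algorithm does not support user-level sub-sampling. It also examines the updates in every round. We leave open whether weights computed once from the match graph can give a comparable bound.

## References

[1] F. Kato, L. Xiong, S. Takagi, Y. Cao, M. Yoshikawa. ULDP-FL: Federated learning with across-silo user-level differential privacy. arXiv:2308.12210.

[2] I. Mironov. Rényi differential privacy. CSF 2017.

[3] L. Lovász. On the Shannon capacity of a graph. IEEE Trans. Inf. Theory, 1979.

[4] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapters 4 and 9. Springer, 1988.

[5] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim., 1991.

[6] E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security 2024.

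[7] Y. Hu, A. Sanyal, B. Schölkopf. Provable privacy with non-private pre-processing. arXiv:2403.13041.

[8] A. Ganesh, R. McKenna, B. McMahan, A. Smith, F. Wu. It's my data too: Private ML for datasets with multi-user training examples. arXiv:2503.03622.

[9] Y. Qiu, X. Xiao, Y. Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994.

[10] E. McShane. Extension of range of functions. Bull. AMS, 1934.

[11] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[12] J. Blocki, A. Blum, A. Datta, O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

[13] I. Kalemaj, S. Raskhodnikova, A. Smith, C. Tsourakakis. Node-differentially private estimation of the number of connected components. PODS 2023.

[14] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.

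[15] C. Bobocea, A. Smith. Fully node-private gradient descent. arXiv:2611.38585.

[16] E. Bolker. A class of convex bodies. Trans. AMS, 1969.

[17] T. Cubitt, L. Mančinska, D. Roberson, S. Severini, D. Stahlke, A. Winter. Bounds on entanglement-assisted source-channel coding via the Lovász ϑ number and its variants. IEEE Trans. Inf. Theory, 2014.

[18] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.

[19] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan. Bilu–Linial stability, certified algorithms and the independent set problem. ESA 2019.

[20] O. Goldreich, S. Micali, A. Wigderson. How to play any mental game. STOC 1987.

[21] M. Jerrum. Large cliques elude the Metropolis process. Random Struct. Algorithms, 1992.

[22] Y. Plan, R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete Comput. Geom., 2014.

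[23] B. Balle, G. Barthe, M. Gaboardi, J. Hsu, T. Sato. Hypothesis testing interpretations and Rényi differential privacy. AISTATS 2020.

[24] F. Juhász. The asymptotic behaviour of Lovász' ϑ function for random graphs. Combinatorica, 1982.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 2 and 3

**Lemma 2.** For $\kappa=1$, let $\mu$ be the standard Gaussian measure, $v(\omega)=\sqrt{\pi/2}\,\omega$, and $a(g,\omega)=\|g\|_2\,\mathrm{sign}\langle g,\omega\rangle$. Both parts of (1) follow from rotation invariance and $\mathbb E|\langle\omega,e\rangle|=\sqrt{2/\pi}$ for unit $e$.

For the finite frame, draw independent standard Gaussians $\omega_1,\dots,\omega_J$. By [22, Lemma 2.1], with probability at least $1-2e^{-J\xi^2/2}$,
$$\sup_{\|e\|_2=1}\Big|\frac1J\sum_j|\langle\omega_j,e\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{d/J}+\xi.$$
Take $\xi$ to be a small multiple of $\gamma$ and $J$ as stated. A common rescaling $v_j$ of the $\omega_j$ then satisfies $1\le\sum_j|\langle v_j,e\rangle|\le1+\gamma$ for all unit $e$.

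This sum is the support function of $\{\sum_jh_jv_j:\|h\|_\infty\le1\}$. That set therefore contains the unit ball and lies in the ball of radius $1+\gamma$, which is (1). The coefficients of $g$ are found by a fixed deterministic linear programming algorithm. ∎

**Lemma 3.** Additivity follows from (E1). On a component $Q$ with $\beta(Q)\le\ell$, (E2) shows that the bracket in (2) is the weighted mean of the $a_i(\omega)$. The first part of (1) then gives $\bar g(Q)$.

By (E3), deleting $K$ changes each of the two terms of the bracket by a number in one common interval of length $(\ell+1)\beta(K)$. Their difference changes by at most this length. The second part of (1) completes the proof. ∎

### A.2 Proof of Theorem 1

$F_\alpha$ is a minimum of finitely many affine functions of $c$, so it is continuous. The objective and the constraint in (3) separate over components, which gives (E1). Under the hypothesis of (E2), the choice $X=\emptyset$ costs $\bar c(V)\le1$, and every other choice costs at least 1.

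If $X$ is optimal for $D-K$, then $X\cup K$ is feasible for $D$ and costs at most $\alpha(K)$ more.

If $X$ is optimal for $D$, then $X\setminus K$ is feasible for $D-K$. The set $K$ meets at most $\alpha(K)$ components of $G-X$. Each of them splits into at most $\ell$ pieces, because one vertex from each piece forms an independent set. All means lie in $[0,1]$, so the cost rises by at most $\ell\alpha(K)$. This proves (E3). ∎

### A.3 Proof of Theorem 2

We need two lemmas. The first shows that the constraint in (5) admits the flows we want. The second shows that it limits the flow into every set.

**Lemma 4 (Routing).** Let $G$ be connected with $\vartheta(G)\le\ell$, and let $N=\sum_jn_j$. For each $i,j$, fix a shortest path from $i$ to $j$ and let $i$ send $n_j/N$ along it. The resulting flow $\phi$ lies in $\ell\cdot\mathrm{TH}(G^*)$.

*Proof.* By Lemma 1(3), $\mathbf 1/\ell\in\mathrm{TH}(\overline G)$. Let $(Z_0,Z_i)$ be a witness, so that $Z_i\perp Z_{i'}$ whenever $i\not\simeq i'$.

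Give $V$ the probability measure $\nu(j)=n_j/N$. Let $\chi_{ipq}\in L^2(\nu)$ be the indicator of the targets $j$ for which the path from $i$ to $j$ uses $p\to q$. Then $\langle\mathbf 1,\chi_{ipq}\rangle=\|\chi_{ipq}\|^2=\phi_{ipq}$. Put
$$\Phi_0=Z_0\otimes\mathbf 1,\qquad\Phi_{ipq}=Z_i\otimes\chi_{ipq}.$$
The vector $\Phi_0$ is a unit vector, and $\langle\Phi_0,\Phi_{ipq}\rangle=\|\Phi_{ipq}\|^2=\phi_{ipq}/\ell$.

It remains to check orthogonality for adjacent triples. Under (C1), the first tensor factors are orthogonal. Under (C2), suppose that one shortest path used both distinct arcs $p\to q$ and $p'\to q'$. Then $q\ne q'$, so $q$ and $q'$ are adjacent. A shortest path has no chords, so they are consecutive on it. This forces $p'=q$ or $p=q'$, contrary to (C2). Hence the second factors have disjoint supports. ∎

**Lemma 5 (Congestion).** Let $\phi\in\ell\cdot\mathrm{TH}(G^*)$ and $K\subseteq V$. Let $\iota_i=\sum_{p\notin K,\,q\in K}\phi_{ipq}$ be the flow of $i$ that enters $K$. Then $\|\iota\|_G\le\ell\,\vartheta(K)$.

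*Proof.* Take any $z\in\mathrm{TH}(G)$ with witness $(Z_0,Z_i)$, and take a witness $(\Phi_0,\Phi_{ipq})$ for $\phi/\ell$. Define
$$Y_0=Z_0\otimes\Phi_0,\qquad Y_q=\sum_{i\in V}\ \sum_{p\notin K,\ pq\in E}Z_i\otimes\Phi_{ipq}\quad(q\in K).$$

Consider two distinct summands, indexed by $(i,p,q)$ and $(i',p',q')$, with $q\simeq q'$. They are orthogonal in each of the three possible cases:

- If $i$ and $i'$ are adjacent, then $Z_i\perp Z_{i'}$.
- If $i\not\simeq i'$, then (C1) applies.
- If $i=i'$, then (C2) applies, because $p,p'\notin K$ while $q,q'\in K$.

Taking $q=q'$ gives
$$\|Y_q\|^2=\sum_{i}\sum_{p\notin K}z_i\phi_{ipq}/\ell=\langle Y_0,Y_q\rangle.$$
Taking $q$ adjacent to $q'$ gives $Y_q\perp Y_{q'}$. Thus $(\|Y_q\|^2)_{q\in K}\in\mathrm{TH}(G[K])$, and
$$\langle z,\iota\rangle/\ell=\sum_{q\in K}\|Y_q\|^2\le\vartheta(K).$$
Maximizing over $z$ proves the lemma. ∎

We now verify the properties of $F_\vartheta$. It is Lipschitz in $c$ because $w\in[0,1]^V$. For $W\subseteq V$, the graph $G[W]^*$ is an induced subgraph of $G^*$. By Lemma 1(2), feasible pairs $(w,\phi)$ can therefore be restricted to $W$, or extended from $W$ with zeros.

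**(E1).** Let $V=V_1\sqcup V_2$ with no edges between the parts. There are then no edges between $G[V_1]^*$ and $G[V_2]^*$, and $\|\cdot\|_G$ is the sum of the two norms.

Feasible pairs for the parts combine into a feasible pair for $G$ whose cost is the sum of their costs. Conversely, restricting a feasible pair to each part only removes nonnegative terms from (4). The optimal values therefore add.

**(E2).** Let $G$ be connected with $\vartheta(G)\le\ell$. Take $w_i=n_i/N$ and the flow of Lemma 4. For all $i,j$,
$$\mathbf 1[j=i]+\sum_p\phi_{ipj}-\sum_q\phi_{ijq}=\frac{n_j}N=\frac{w_in_j}{n_i}.$$
So $y=0$, and $F_\vartheta\le\bar c(V)$.

Now take any feasible pair. Dropping the positive parts in (4) makes the flow terms cancel, so $y_i\ge1-w_iN/n_i$. Let $y_*=\max_iy_i$. Then $w_i\ge(1-y_*)n_i/N$, and $\|y\|_G\ge y_*$ by Lemma 1(1). Since $0\le c\le1$, the cost is at least
$$(1-y_*)\,\bar c(V)+y_*\ge\bar c(V).$$

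**(E3).** Extend an optimal pair for $D-K$ with zeros. Then $y_i=1$ for $i\in K$, and the other $y_i$ are unchanged. Hence
$$F_\vartheta(D,c)\le F_\vartheta(D-K,c)+\vartheta(K).$$

Conversely, restrict an optimal pair for $D$ to $V\setminus K$. For $i,j\notin K$, the inflow of $i$ at $j$ does not increase, and its outflow decreases by $\sum_{q\in K}\phi_{ijq}$. So the new unabsorbed flow of $i$ is at most $y_i+\iota_i$. The term $\langle c,w\rangle$ does not increase. Lemma 5 gives
$$F_\vartheta(D-K,c)\le F_\vartheta(D,c)+\ell\,\vartheta(K).$$
Lemma 3 now yields faithfulness and the sensitivity bound.

**Running time.** The graph $G^*$ has $2|V||E|$ vertices. Its theta body contains the standard simplex and lies in the unit cube. The objective of (5) is convex, being a linear term plus a monotone convex function of the convex functions $y_i$.

Lemma 1(4) supplies polynomial-time approximate oracles for the objective and for membership. The ellipsoid method [4] therefore computes (5) to any accuracy $\tau'$ in time polynomial in the input size and $\log(1/\tau')$. With a frame of size $J$, formula (2) needs $2J$ such values. By (1), its error is at most $2\kappa\tau'C$. ∎

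### A.4 Proof of Theorem 3

Fix the models released so far and the local training coins of every account. The accounts outside $K$ produce the same updates in both executions. By Theorem 2, the next noisy aggregates are Gaussians with covariance $s^2I$ whose means differ by at most $\kappa(\ell+1)C\vartheta(K)$. Their Rényi divergence is at most $\lambda\vartheta(K)^2/(2r^2\sigma^2)$ [2].

Averaging over the coins preserves this bound, since $e^{(\lambda-1)\mathrm D_\lambda}$ is jointly convex. The bounds add over $T$ adaptive rounds [2].

Finally, by [23], a bound $\rho$ at order $\lambda$ implies $(\epsilon,\delta)$-indistinguishability with $\epsilon=\rho+\log\frac{\lambda-1}\lambda-\frac{\log\delta+\log\lambda}{\lambda-1}$. ∎

### A.5 Proof of Theorem 4

Let $K$ be the accounts of the $b$ deleted users. Subadditivity gives $\vartheta(K)\le rb$. By faithfulness, $A(D-K)$ is the sum of $\bar g(V_u)$ over the remaining users, so it is within $Cb$ of $\mathrm{Avg}$. Theorem 2 gives the first claim.

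If $B>C|U|$, the risk bound is trivial, because the excess risk never exceeds $CR$. Otherwise, let $h_t$ be minus the noisy aggregate in round $t$. Its conditional mean is within $B$ of $|U|\nabla f(x_t)$, and
$$\mathbb E\|h_t\|^2\le\Gamma^2:=4C^2|U|^2+ds^2.$$
Let $x^*$ minimize $f$ on $\mathcal X$. Convexity and telescoping of $\|x_t-x^*\|^2$ give
$$|U|\sum_t\mathbb E\big[f(x_t)-f(x^*)\big]-TBR\le\sum_t\mathbb E\langle h_t,x_t-x^*\rangle\le\frac{R^2}{2\eta}+\frac{\eta T\Gamma^2}2=R\Gamma\sqrt T.$$
Divide by $T|U|$, use $\Gamma\le2C|U|+s\sqrt d$, and apply Jensen's inequality. ∎

### A.6 Proof of Theorem 5

A *gadget in direction $j$* consists of $r$ disjoint stars with $\ell$ leaves each. Every leaf has one record and update $Ce_j$. Every center has $h$ records and update $-Ce_j$. The centers lie in distinct silos, as do the accounts of each star. Deleting the $r$ centers increases $\mathrm{Cl}$ by $\Delta e_j$, where
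$$\Delta=rC\Big(\ell+\frac{h-\ell}{h+\ell}\Big).$$

Take $L$ gadgets in each of the $d$ directions. For $z\in\{0,\dots,L\}^d$, obtain $D_z$ by deleting the centers of the first $z_j$ gadgets in each direction $j$. Every $D_z$ is an $\ell$-star instance, and $\mathrm{Cl}(D_z)=\mathrm{Cl}(D_0)+\Delta z$.

Let $\mathcal E^2$ be the supremum in the theorem, which we may assume finite. Let $\mu_j(z)$ and $s_j(z)$ be the mean and standard deviation of the $j$th coordinate of $\mathcal M(D_z)$.

The $\chi^2$-divergence of $\mathcal M(D_{z+e_j})$ from $\mathcal M(D_z)$ is at most $e^\rho-1$. Cauchy–Schwarz gives the Chapman–Robbins bound
$$\mu_j(z+e_j)-\mu_j(z)\le\sqrt{e^\rho-1}\;s_j(z).$$

Average this over $z\in\{0,\dots,L-1\}^d$. The left side telescopes in direction $j$. Every bias is at most $\mathcal E$, so the average of the left side is at least $\Delta-2\mathcal E/L$, which is positive for large $L$. Squaring, applying Jensen's inequality and summing over $j$ gives
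$$\mathcal E^2\ \ge\ \operatorname{avg}_z\sum_js_j(z)^2\ \ge\ \frac{d\,(\Delta-2\mathcal E/L)^2}{e^\rho-1}.$$
Let $L\to\infty$ and then $h\to\infty$. ∎

### A.7 Proof of Theorem 6

**Upper bounds.** With probability $1-o(1)$, the graph $\mathbb G(m,1/2)$ has $\alpha\le3\log_2m$ by a union bound, and $\vartheta=O(\sqrt m)$ by [24]. Both parameters are monotone under induced subgraphs, so the same bounds hold for all $m'\le m$. Add Gaussian noise to the aggregators of Theorems 1 and 2 with these values of $r$. This gives errors $O(\ell C\log m)$ and $O(\ell C\sqrt m)$.

**Reduction.** Suppose $\mathcal M$ handles random misses with error less than $k\ell C/2$. Given a graph $H$ on $m$ vertices, build an instance $D_H$ as follows. Each vertex of $H$ becomes an account with $\ell$ records and update $-C$, in its own silo. Attach to each of them $\ell$ new leaves, each with one record and update $C$.

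Deleting all vertices of $H$ leaves isolated accounts with $\mathrm{Cl}=m\ell C$. If $I$ is an independent set of size $k$, deleting $V(H)\setminus I$ leaves an $\ell$-star instance. Its $k$ nontrivial stars have mean zero, so $\mathrm{Cl}=(m-k)\ell C$.

Declare "planted" when $\mathcal M(D_H)<(m-k/2)\ell C$. If $H\sim\mathbb G(m,1/2)$, then $H$ is protected with probability at least $0.99$. If an independent set $I$ of size $k$ is planted at random, then $H-I\sim\mathbb G(m-k,1/2)$ is protected with probability at least $0.99$. In each case the test errs with probability at most
$$0.01+(0.01e+0.01)<0.05.$$

**Unconditional lower bound.** Let $k=\lfloor\log_2m\rfloor$, and let $I,I'$ be independent uniformly random $k$-sets. The $\chi^2$-divergence of the planted law from the null law satisfies
$$1+\chi^2=\mathbb E\,2^{\binom{|I\cap I'|}2}\le\sum_{j=0}^k\binom kj\Big(\frac km\Big)^j2^{jk/2}\le\Big(1+\frac k{\sqrt m}\Big)^k\longrightarrow1.$$
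So no such test exists for large $m$, and the error of $\mathcal M$ is $\Omega(\ell C\log m)$.

**Computational lower bound.** We may assume $\zeta<1/2$. Suppose $\mathcal M$ runs in polynomial time with error $O(\ell Cm^{1/2-\zeta})$, and let $k=\lceil m^{1/2-\zeta/2}\rceil$. For large $m$ the error is below $k\ell C/2$. Since $\ell<m$, the test runs in polynomial time. Applied to the complement of a given graph, it detects a planted clique of size $k$, contradicting the conjecture. ∎
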